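\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\res}{res}

\title{FINITE ELEMENT ERROR ESTIMATES, SHARP IN THE CONTROL MESH SIZE, FOR NASH EQUILIBRIUM SETS OF STOKES CONTROL GAMES WITH AN $L^2$-NORM STATE CONSTRAINT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $N$-player tracking game for the Stokes equations on a convex polygon or polyhedron, with the shared constraint $\|y\|_{L^2}\le\gamma$. Such a game can have a continuum of Nash equilibria. For surjective control operators and under regularity assumptions, we prove a priori finite element estimates for the whole equilibrium set, in the Hausdorff sense, for all but finitely many radii $\gamma$. The variational equilibrium satisfies the same estimates at every radius. For controls of degree $k\ge1$ on meshes of size $H$ no finer than the state mesh, we raise the known order $H^{k+2}$ of the $L^2$ errors of states and adjoints to $H^{k+3}$. Under higher regularity of the Stokes operator the adjoint errors reach $H^{\min(k+5,2k+2)}$. One example shows that these exponents are sharp. Another shows that, at an exceptional radius, the discretization can lose an equilibrium.
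\end{abstract}

\noindent\textbf{Keywords:} generalized Nash equilibrium, Stokes equations, state constraint, finite elements, superconvergence.

\section{Introduction}

Distributed control of the Stokes equations is a standard model in the optimal control of partial differential equations \cite{Lions}. When several agents act on one flow and pursue different targets, the natural solution concept is the Nash equilibrium. Linear-quadratic games of this type were studied in \cite{RGP,BK}, and a finite element scheme for elliptic games was analysed in \cite{RB}.

A bound on the kinetic energy restricts all players at once and leads to a generalized Nash problem with a shared constraint. Such problems usually have many equilibria, because the players may attach different multipliers to the constraint \cite{Rosen}. In finite dimensions, the equilibria were parametrized through the multipliers in \cite{NTF}, their generic structure was described in \cite{DJS}, and their local stability was studied in \cite{TZ}. For games governed by differential equations with state constraints, existence and optimality conditions can be found in \cite{HS,BH}.

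Two finite element studies are closest to ours. Niu and Yang \cite{NY} treated the Stokes problem with an $L^2$-norm state constraint and a single player. Buda, Rathish Kumar and Rathi \cite{BKR} considered two players with invertible control operators. For Taylor--Hood velocities of degree $m$ on a mesh of size $h$, and controls of degree $k$ on meshes of size $H_i$, their main estimates have order $h^m+\sum_iH_i^{k+2}$ in the energy norm and $h^{m+1}+\sum_iH_i^{k+2}$ in $L^2$. The state constraint does not enter their optimality system, so these estimates concern the unique equilibrium of the unconstrained game.

We improve that result in two ways. The first is to impose the constraint $\|y\|_{L^2}\le\gamma$ and to estimate all equilibria. Assume that the control operators are surjective and that the equilibria are regular. We show that, unless $\gamma$ lies in a finite set, on fine meshes every equilibrium is approximated at the full rate by a discrete one, and conversely. No strict complementarity and no lower bound on the control costs is assumed. For control operators that are not surjective, such as controls on subdomains, the result holds for radii above an explicit threshold and outside a discrete set. We know of no published convergence rate for the whole equilibrium set of a state-constrained game of this kind.

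The second improvement is in the exponents, and it applies to the unconstrained game too. If $H_i=H$ and $h\le CH$, the powers of $H$ compare as follows. Here $(y,p)$ is the state, $(\varphi_i,r_i)$ are the adjoints, and $P_i$ is the $L^2$-projection onto the discrete controls.
\begin{center}
\begin{tabular}{lcc}
\hline
Error & \cite{BKR} & Theorem \ref{thm:main}\\
\hline
$\|y-y_h\|_{H^1}+\|p-p_h\|_{L^2}$ & $k+2$ & $k+2$\\
$\|y-y_h\|_{L^2}$ & $k+2$ & $\min(k+3,2k+2)$\\
$\|\varphi_i-\varphi_{i,h}\|_{H^1}+\|r_i-r_{i,h}\|_{L^2}$ & $k+2$ & $\min(k+4,2k+2)$\\
$\|\varphi_i-\varphi_{i,h}\|_{L^2}+\|P_iu_i-u_{i,h}\|_{L^2}$ & $k+2$ & $\min(k+5,2k+2)$\\
\hline
\end{tabular}
\end{center}
The exponent $k+1+j$ is obtained when the adjoints of the control operators preserve $H^j$. For $j=3,4$ we also need $H^j$-regularity of the Stokes problem, which restricts the angles of the domain. None of the four exponents can be raised. The gain comes from a duality argument modelled on the superconvergence of iterated Galerkin methods for integral equations \cite{Sloan,CL}.

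Section \ref{sec:2} formulates the game, describes its equilibria and identifies the exceptional radii. Section \ref{sec:3} introduces the discretization and proves the error estimates. Section \ref{sec:4} gives two analytical examples showing that the results are sharp, and Section \ref{sec:5} concludes.

\section{Problem Formulation: Multi-objective Control of the Stokes Equations}\label{sec:2}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron. Put $\bL^2=L^2(\Omega)^d$, $\bH^j=H^j(\Omega)^d$, $\bH=H_0^1(\Omega)^d$ and $Q=L_0^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_j$ for the $H^j$ norm, and $\|\cdot\|_{-1}$ for the dual norm of $\bH$. Norms, adjoints and inequalities of operators refer to $\bL^2$. On $\R^N$ we use $|\lambda|=\sum_i|\lambda_i|$, and $\R^N_+=[0,\infty)^N$. Positive constants $c,C$ may depend on the data, including $\gamma$, but not on the mesh sizes.

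\subsection{The Stokes system}

Fix $\nu>0$. For $G\in\bL^2$ let $(SG,\Pi G)=(y,p)\in\bH\times Q$ solve
\begin{equation}\label{eq:stokes}
\nu(\nabla y,\nabla w)-(p,\nabla\cdot w)=(G,w),\qquad (q,\nabla\cdot y)=0\qquad\forall (w,q)\in\bH\times Q .
\end{equation}
The operator $S$ is self-adjoint, nonnegative and compact on $\bL^2$. Since $\Omega$ is convex, we have \cite{KO,Dauge}
\begin{equation}\label{eq:H2}
\|SG\|_2+\|\Pi G\|_1\le C\|G\|.
\end{equation}
This is the regularity behind the usual $L^2$ estimate for Stokes elements, which is also used in \cite{BKR}.

\subsection{The Nash problem with a shared state constraint}

The data are $f,y_{i,d}\in\bL^2$, $\alpha_i>0$, bounded operators $B_i$ on $\bL^2$ for $1\le i\le N$, and $\gamma\in(0,\infty]$. For $u=(u_1,\dots,u_N)\in(\bL^2)^N$ let
\[
y^u=S\Big(f+\sum_iB_iu_i\Big),\qquad \mathcal J_i(u)=\frac12\|y^u-y_{i,d}\|^2+\frac{\alpha_i}2\|u_i\|^2 .
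\]

\begin{definition}[Nash equilibrium]
A control vector $u$ is \emph{feasible} if $\|y^u\|\le\gamma$. A feasible $u$ is an \emph{equilibrium} if, for every $i$, we have $\mathcal J_i(u)\le\mathcal J_i(v)$ for all feasible $v$ that differ from $u$ only in the $i$-th component.
\end{definition}

The problem analysed in \cite{BKR} is the case $N=2$, $\gamma=\infty$.

\subsection{Optimality conditions and the adjoint problems}

Set
\[
S_i=SB_i,\qquad K_i=\alpha_i^{-1}S_iS_i^*,\qquad g=Sf+\sum_iK_iy_{i,d},\qquad \gamma_*=\max_i\dist(g,\ran S_i).
\]
Since $g\in\ran S$, \emph{we have $\gamma_*=0$ whenever all $B_i$ are surjective.}

For $\lambda\in\R^N_+$ we always write $t_i=1+\lambda_i$. Consider the system
\begin{equation}\label{eq:opt}
(y,p)=(S,\Pi)\Big(f+\sum_iB_iu_i\Big),\qquad (\varphi_i,r_i)=(S,\Pi)(t_iy-y_{i,d}),\qquad \alpha_iu_i+B_i^*\varphi_i=0 .
\end{equation}
Eliminating $u_i$ and $\varphi_i$ gives
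\begin{equation}\label{eq:A}
A(\lambda)y=g,\qquad A(\lambda)=I+\sum_it_iK_i\ge I .
\end{equation}
Hence \eqref{eq:opt} has a unique solution, whose components we denote by $y(\lambda)$, $u(\lambda)$, and so on. The function
\[
F(\lambda)=\|A(\lambda)^{-1}g\|^2
\]
is real analytic on $(-1,\infty)^N$. With $A=A(\lambda)$, $y=y(\lambda)$ and $z=A^{-1}y$, differentiation gives
\begin{equation}\label{eq:der}
\partial_iF=-2(K_iy,z),\qquad \sum_it_i\partial_iF=-2D,\qquad D:=((I-A^{-1})y,y)\ge0 .
\end{equation}
If $D=0$, then $Ay=y$. In that case $S_i^*y=0$ for all $i$ and $g=y$, so $\gamma_*=\|y\|$. Thus
\begin{equation}\label{eq:Dpos}
D>0\quad\text{whenever}\quad F(\lambda)>\gamma_*^2 .
\end{equation}
For any function $\Phi$ on $\R^N_+$ define
\[
\res_\Phi(\lambda)=\big|\min\{|\lambda|,\gamma^2-\Phi(\lambda)\}\big|,\qquad \Lambda(\Phi)=\{\lambda\in\R^N_+:\res_\Phi(\lambda)=0\}.
\]
So $\Lambda(\Phi)$ consists of the points where $\Phi=\gamma^2$, together with $0$ if $\Phi(0)\le\gamma^2$. Put $\Lambda=\Lambda(F)$.

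\begin{theorem}\label{thm:char}
Let $\gamma_*<\gamma\le\infty$. The map $\lambda\mapsto u(\lambda)$ is a bijection from $\Lambda$ onto the set of equilibria. The sets $\Lambda$ and $\{\lambda\in\R^N_+:F(\lambda)\ge\gamma^2\}$ are compact. Exactly one $\lambda\in\Lambda$ has $\lambda_1=\dots=\lambda_N$.
\end{theorem}

\begin{proof}
If $\lambda\in\Lambda$, then $u(\lambda)$ satisfies the Karush--Kuhn--Tucker conditions of each player's convex problem, so it is an equilibrium. Conversely, let $u$ be an equilibrium with state $y$. If $\|y\|<\gamma$, then \eqref{eq:opt} holds with $\lambda=0$, and no other element of $\Lambda$ gives this state. This settles the case $\gamma=\infty$.

Now let $\gamma<\infty$. Choose $\gamma'<\gamma$ and $v_i$ with $\|g-S_iv_i\|<\gamma'$ for all $i$. Then
\begin{equation}\label{eq:gy}
(g,w)\le\gamma'\|w\|+\|v_i\|\,\|S_i^*w\|\qquad\forall w\in\bL^2 .
\end{equation}
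Suppose $\|y\|=\gamma$. If $S_j^*y\ne0$, the constraint of player $j$ has nonzero gradient. There is then a unique $\lambda_j\ge0$ with $\alpha_ju_j=S_j^*(y_{j,d}-t_jy)$, and therefore
\[
(S_ju_j,y)\le(K_jy_{j,d},y).
\]
If $S_j^*y=0$, both sides of this inequality vanish. Summing over $j$ gives $\gamma^2\le(g,y)$. By \eqref{eq:gy}, it follows that $S_i^*y\neq0$ for every $i$. Hence $u=u(\lambda)$ for a unique $\lambda\in\Lambda$.

Next let $F(\lambda)\ge\gamma^2$ and $y=y(\lambda)$. Testing \eqref{eq:A} with $y$ and using \eqref{eq:gy}, we obtain
\begin{equation}\label{eq:tbound}
\gamma(\gamma-\gamma')\le\|y\|^2-\gamma'\|y\|\le\|v_i\|\|S_i^*y\|-\frac{t_i}{\alpha_i}\|S_i^*y\|^2\le\frac{\alpha_i\|v_i\|^2}{4t_i}.
\end{equation}
This bounds every $t_i$ and proves compactness. Finally, by \eqref{eq:der} and \eqref{eq:Dpos}, the function $\mu\mapsto F(\mu,\dots,\mu)$ is nonincreasing and has negative derivative where it exceeds $\gamma_*^2$. It is eventually smaller than $\gamma^2$. The last assertion follows.
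\end{proof}

The equilibrium with equal multipliers is called \emph{variational}. If $F(0)>\gamma^2$, its multipliers are positive and $\nabla F\ne0$ there. It then lies in an $(N-1)$-dimensional family of equilibria.

\subsubsection{Exceptional radii}

Although $F$ decreases along rays in the variable $t$, it need not decrease in each $t_i$, because the $K_i$ need not commute. Its level sets can therefore be tangent to the faces of $\R^N_+$.

\begin{definition}
A point $\lambda\in\R^N_+$ is \emph{critical} for a $C^1$ function $F$ if $\lambda_i\partial_iF(\lambda)=0$ for all $i$ and $\max_i\partial_iF(\lambda)\ge0$. The set $\Gamma$ of \emph{exceptional radii} consists of those $\gamma>\gamma_*$ for which $\gamma^2=F(\lambda)$ at some critical $\lambda$.
\end{definition}

\begin{proposition}\label{prop:Gamma}
\begin{enumerate}
\item[(i)] The set $\Gamma\cap[\gamma,\infty)$ is finite for every $\gamma>\gamma_*$.
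\item[(ii)] If the $K_i$ are positive multiples of one another, in particular if $B_1=\dots=B_N$, then $\Gamma=\emptyset$.
\item[(iii)] If all $B_i$ are surjective, then $\Gamma$ is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
A real analytic function takes only finitely many values on any compact set of zeros of its gradient \cite{SS}. A critical $\lambda\ne0$ is a zero of the gradient of $F$ restricted to the coordinate subspace given by the support of $\lambda$. So $F$ takes finitely many values on each bounded set of critical points. Theorem \ref{thm:char} now gives (i).

In (ii), all $\partial_iF$ have the same sign. By \eqref{eq:der} and \eqref{eq:Dpos}, this sign is negative when $F>\gamma_*^2$.

For (iii), surjectivity gives $\|B_i^*w\|\ge c\|w\|$. Hence there is $\kappa>0$ with $K:=\sum_jK_j\le\kappa K_i$ for all $i$. Let $\lambda$ be critical with $F(\lambda)>0=\gamma_*^2$. There is a nonempty index set $\mathcal I$ such that $\partial_iF(\lambda)\ge0$ for $i\in\mathcal I$ and $\lambda_j=0$ for $j\notin\mathcal I$. Put $K'=\sum_{j\notin\mathcal I}K_j$. By \eqref{eq:der} and \eqref{eq:Dpos},
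\[
0<D\le(K'y,z).
\]
Since $\sum_{i\in\mathcal I}t_i\ge1+|\lambda|$, we have $A-I\ge\beta K'$ with $\beta=1+(1+|\lambda|)/\kappa$. Therefore
\[
\beta(K'z,z)\le((A-I)A^{-2}y,y)\le D .
\]
Moreover $A^{-1}\le(I+K')^{-1}$, which gives
\[
D\ge(K'(I+K')^{-1}y,y)\ge\frac{(K'y,y)}{1+\|K\|}.
\]
By the Cauchy--Schwarz inequality, $D^2\le(K'y,y)(K'z,z)\le\beta^{-1}(1+\|K\|)D^2$. Thus $1+|\lambda|\le\kappa\|K\|$. These critical points form a bounded set, and (iii) follows.
\end{proof}

\section{Discrete Game and Finite Element Approximation}\label{sec:3}

\subsection{Finite element approximation}

Let $\bH^h\times Q^h\subset\bH\times Q$ be an inf-sup stable pair of approximation order at least $m\ge1$, on quasi-uniform simplicial meshes of size $h$. Examples are the Taylor--Hood pair $(\mathbf P_m,P_{m-1})$ for $m\ge2$ and the Mini element for $m=1$. Let $(S_h,\Pi_h)$ be the Galerkin solution operator of \eqref{eq:stokes}. Then $S_h$ is self-adjoint on $\bL^2$, and the standard estimates \cite{GR} read, for $2\le j\le m+1$,
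\begin{gather}
\|S_hG\|_1+\|\Pi_hG\|\le C\|G\|_{-1},\label{eq:stab}\\
\|(S-S_h)G\|+h\|(S-S_h)G\|_1+h\|(\Pi-\Pi_h)G\|\le Ch^j\big(\|SG\|_j+\|\Pi G\|_{j-1}\big).\label{eq:fe}
\end{gather}

Player $i$ uses the space $\mathbf U_i^h$ of discontinuous piecewise polynomials of degree at most $k$, where $0\le k\le m$, on a quasi-uniform simplicial mesh of size $H_i$. Let $P_i$ be the $L^2$-projection onto $\mathbf U_i^h$. The meshes need not be related to one another. We put $\bar h=\max(h,H_1,\dots,H_N)$ and assume $\bar h\le1$.

Throughout this section, $s$ is an integer with $1\le s\le\min(k+1,4)$ for which
\begin{alignat}{2}
\|(I-P_i)B_i^*w\|&\le CH_i^j\|w\|_j&\qquad&(w\in\bH\cap\bH^j,\ 1\le j\le s),\tag{A1}\label{A1}\\
\|Sw\|_j+\|\Pi w\|_{j-1}&\le C\|w\|_{j-2}&&(w\in\bH^{j-2},\ 3\le j\le s).\tag{A2}\label{A2}
\end{alignat}
Condition \eqref{A1} holds if $B_i^*$ is bounded on $\bH^s$. It also holds if $B_i$ is multiplication by the indicator function of a subdomain resolved by the control mesh. Condition \eqref{A2} is void for $s\le2$. In the plane it holds for $s=3$ on rectangles and for $s=4$ on equilateral triangles, by biharmonic regularity applied to the stream function \cite[Chapter 7]{Grisvard}.

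The discrete game is obtained by replacing $S$ with $S_h$, in both the costs and the constraint, and by requiring $u_{i,h}\in\mathbf U_i^h$. Its optimality system is
\begin{equation}\label{eq:opth}
\begin{gathered}
(y_h,p_h)=(S_h,\Pi_h)\Big(f+\sum_iB_iu_{i,h}\Big),\qquad(\varphi_{i,h},r_{i,h})=(S_h,\Pi_h)(t_iy_h-y_{i,d}),\\
\alpha_iu_{i,h}+P_iB_i^*\varphi_{i,h}=0 .
\end{gathered}
\end{equation}
For $\lambda=0$ this is the scheme of \cite{BKR}. Define $K_{i,h}$, $g_h$, $A_h(\lambda)$ and $F_h$ as before, with $S_h$ in place of $S$ and $S_{i,h}=S_hB_iP_i$ in place of $S_i$. Put $\Lambda_h=\Lambda(F_h)$.

\begin{proposition}\label{prop:disc}
On each bounded cube $[0,L]^N$ we have $\|F-F_h\|_{C^1}\le C_L\bar h^2$. If $\gamma>\gamma_*$, there is $R$ such that, for all small $\bar h$, the conclusions of Theorem \ref{thm:char} hold for the discrete game and $\Lambda\cup\Lambda_h\subset[0,R]^N$.
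\end{proposition}

\begin{proof}
By \eqref{eq:H2}, \eqref{eq:fe} and \eqref{A1}, we have $\|S-S_h\|\le Ch^2$ and $\|(I-P_i)S_i^*\|\le CH_i$. Hence $\|S_i-S_{i,h}\|\le C\bar h$ and, in operator norm,
\begin{equation}\label{eq:KK}
K_i-K_{i,h}=\alpha_i^{-1}S_i(I-P_i)S_i^*+O(h^2)=O(\bar h^2).
\end{equation}
Thus $g-g_h$ and $A(\lambda)^{-1}-A_h(\lambda)^{-1}$ are $O(\bar h^2)$ on the cube. The $C^1$ bound follows from \eqref{eq:der} and its discrete version.

The proof of Theorem \ref{thm:char} uses only that the $S_i$ are bounded operators between Hilbert spaces. For small $\bar h$ we still have $\|g_h-S_{i,h}v_i\|<\gamma'$. So that proof applies with $P_iv_i$ in place of $v_i$, and the bound \eqref{eq:tbound} is uniform in the meshes.
\end{proof}

\subsection{\textit{A priori} estimates}

We call an equilibrium \emph{$M$-regular} if, for all control meshes considered,
\begin{equation}\label{eq:reg}
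\|y\|_{m+1}+\|p\|_m+\sum_i\big(\|\varphi_i\|_{m+1}+\|r_i\|_m\big)\le M,\qquad\|(I-P_i)u_i\|\le MH_i^{k+1}.
\end{equation}
This is the regularity used in \cite{BKR}, where $m=l+1$. The second bound follows from the first, with a larger $M$, if $B_i^*$ is bounded on $\bH^{k+1}$ or is a resolved indicator function. For $m=1$ the first bound holds uniformly over all equilibria, by \eqref{eq:H2} and the compactness of $\Lambda$.

Define
\[
\rho_j=\sum_{i=1}^NH_i^{k+2}(h+H_i)^{\min(j,s)-1},\qquad j=1,2,3,4 .
\]
Then $\rho_{j+1}\le2\rho_j$, and $\rho_j\le C\sum_iH_i^{k+1+\min(j,s)}$ if $h\le CH_i$ for all $i$. For an equilibrium with multiplier $\lambda$ and a discrete equilibrium with multiplier $\lambda_h$, we consider the estimates
\begin{align}
\|y-y_h\|_1+\|p-p_h\|&\le C(h^m+\rho_1),\label{E1}\\
\|y-y_h\|&\le C(h^{m+1}+\rho_2),\label{E2}\\
\sum_i\big(\|\varphi_i-\varphi_{i,h}\|_1+\|r_i-r_{i,h}\|\big)&\le C(h^m+\rho_3),\label{E3}\\
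|\lambda-\lambda_h|+\sum_i\big(\|\varphi_i-\varphi_{i,h}\|+\|P_iu_i-u_{i,h}\|\big)&\le C(h^{m+1}+\rho_4).\label{E4}
\end{align}
The corresponding estimates in \cite{BKR} have $\rho_1$ in all four lines.

\begin{theorem}[The whole equilibrium set]\label{thm:main}
Assume \eqref{A1} and \eqref{A2}. Let $\gamma\in(\gamma_*,\infty]\setminus\Gamma$, and suppose that all equilibria are $M$-regular for some $M$. Then there are $h_0,C>0$ such that, for $\bar h\le h_0$:
\begin{enumerate}
\item[(i)] for every equilibrium there is a discrete equilibrium such that \eqref{E1}--\eqref{E4} hold;
\item[(ii)] for every discrete equilibrium there is an equilibrium such that \eqref{E1}--\eqref{E4} hold.
\end{enumerate}
If all $B_i$ are surjective, the condition on $\gamma$ excludes only finitely many radii in $(0,\infty]$. If they are also equal, it excludes none.
\end{theorem}

\begin{theorem}[The variational equilibrium]\label{thm:var}
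Assume \eqref{A1} and \eqref{A2}. Let $\gamma\in(\gamma_*,\infty]$, possibly exceptional, and suppose that the variational equilibrium is $M$-regular. Then, for small $\bar h$, the continuous and discrete variational equilibria satisfy \eqref{E1}--\eqref{E4}.
\end{theorem}

\begin{remark}
In both theorems, \eqref{E4} and \eqref{eq:reg} give
\[
\|u_i-u_{i,h}\|\le C(h^{m+1}+H_i^{k+1}+\rho_4).
\]
The control estimate stated in \cite{BKR} has no term involving the opponent's mesh, but for independent meshes such a term is needed. Take $N=2$, $B_i=I$ and $\gamma=\infty$. Fix the mesh of player 2 and let $h,H_1\to0$. The discrete solutions converge to the solution $(\bar y,\bar u)$ of \eqref{eq:opth} with $S_h=S$ and $P_1=I$. If $\bar u_1=u_1$, then $S(y-\bar y)=0$, and so $\bar y=y$ because both lie in $\ran S$. It follows that $\bar u_2=P_2u_2$ and $S(I-P_2)u_2=0$. Since $u_2\in\ran S$, this gives $((I-P_2)u_2,u_2)=0$. Thus $\bar u_1\ne u_1$ unless $u_2\in\mathbf U_2^h$.
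\end{remark}

\subsubsection{Proof of the main results}

The proofs rest on four lemmas. The first two compare the continuous and discrete systems at the same multiplier. The other two deal with the change of multiplier.

\begin{lemma}[Control projection error]\label{lem:xi}
Let $u$ be an $M$-regular equilibrium and put $\xi=\sum_iB_i(I-P_i)u_i$. Then
\[
\|\xi\|_{-1}\le C\rho_1,\qquad\|S_h\xi\|\le C\rho_2,\qquad\|S_h\xi\|_{-1}\le C\rho_3,\qquad\|S_h^2\xi\|\le C\rho_4 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stab}, each left-hand side is at most a constant times the preceding one. So it suffices to prove the $j$-th bound when $j\le s$. Note that then $j\le m+1$.

Suppose $z,z_h\in\bH$ satisfy
\begin{equation}\label{eq:zz}
\|z\|_j\le C,\qquad\|z-z_h\|_1\le Ch^{j-1}.
\end{equation}
Apply \eqref{A1} to $z$ with index $j$ and to $z_h-z$ with index $1$. This gives
\[
|(\xi,z_h)|\le\sum_i\|(I-P_i)u_i\|\,\|(I-P_i)B_i^*z_h\|\le C\sum_iH_i^{k+1}(H_i^j+H_ih^{j-1})\le C\rho_j .
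\]
By duality and the symmetry of $S_h$, it remains to check \eqref{eq:zz} for the following choices:
\[
\begin{array}{lll}
j=1:&z=z_h=w,&w\in\bH,\ \|w\|_1=1;\\
j=2:&z=Sw,\ z_h=S_hw,&\|w\|=1;\\
j=3:&z=Sw,\ z_h=S_hw,&w\in\bH,\ \|w\|_1=1;\\
j=4:&z=S^2w,\ z_h=S_h^2w,&\|w\|=1 .
\end{array}
\]
The case $j=1$ is trivial. The cases $j=2,3$ follow from \eqref{eq:H2}, \eqref{A2} and \eqref{eq:fe}. For $j=4$ we have $\|z\|_4\le C\|Sw\|_2\le C$ and
\[
z-z_h=(S-S_h)Sw+S_h(S-S_h)w .
\]
The first term is $O(h^3)$ in $\bH$ by \eqref{eq:fe} and \eqref{A2}. By \eqref{eq:stab}, the $\bH$ norm of the second is at most
\[
C\|(S-S_h)w\|_{-1}=C\sup_{v\in\bH,\ \|v\|_1=1}(w,(S-S_h)v)\le Ch^3 .\qedhere
\]
\end{proof}

In the next lemma we divide the condition of player $i$ by $t_i$, a weighting in the spirit of Rosen \cite{Rosen}. The coupling terms between the players then add up to a square.

\begin{lemma}[Error at a fixed multiplier]\label{lem:frozen}
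Let $\lambda\in\Lambda$ belong to an $M$-regular equilibrium. Then the solution of \eqref{eq:opth} with the same $\lambda$ satisfies \eqref{E1}--\eqref{E4}, with $\lambda_h=\lambda$. Moreover,
\begin{equation}\label{eq:FF}
|F(\lambda)-F_h(\lambda)|\le C(h^{m+1}+\rho_4).
\end{equation}
The constants are uniform over such $\lambda$.
\end{lemma}

\begin{proof}
Put $G_0=f+\sum_iB_iu_i$ and $G_i=t_iy-y_{i,d}$, and let $\varepsilon_i=(S-S_h)G_i$ for $0\le i\le N$. By \eqref{eq:fe} and \eqref{eq:reg},
\[
\|\varepsilon_i\|+h\|\varepsilon_i\|_1+h\|(\Pi-\Pi_h)G_i\|\le Ch^{m+1}.
\]
Let $e=y-y_h$, $d_i=P_iu_i-u_{i,h}$ and $\zeta=\sum_iB_id_i$. Subtracting \eqref{eq:opth} from \eqref{eq:opt} gives
\begin{alignat}{2}
e&=\varepsilon_0+S_h(\xi+\zeta),&\qquad p-p_h&=(\Pi-\Pi_h)G_0+\Pi_h(\xi+\zeta),\label{eq:e}\\
\varphi_i-\varphi_{i,h}&=\varepsilon_i+t_iS_he,& r_i-r_{i,h}&=(\Pi-\Pi_h)G_i+t_i\Pi_he,\label{eq:ephi}
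\end{alignat}
together with $\alpha_id_i=-P_iB_i^*(\varepsilon_i+t_iS_he)$. Test this last equation with $d_i/t_i$, sum over $i$ and insert \eqref{eq:e}. The result is
\[
\sum_i\frac{\alpha_i}{t_i}\|d_i\|^2+\|S_h\zeta\|^2=-\sum_i\big(t_i^{-1}\varepsilon_i+S_h\varepsilon_0+S_h^2\xi,\ B_id_i\big).
\]
Since $1\le t_i\le1+R$, Lemma \ref{lem:xi} yields
\[
\|\zeta\|+\sum_i\|d_i\|\le C(h^{m+1}+\rho_4).
\]
Now \eqref{eq:e}, \eqref{eq:stab} and Lemma \ref{lem:xi} give \eqref{E1} and \eqref{E2}, as well as
\[
\|e\|_{-1}\le C(h^{m+1}+\rho_3),\qquad\|S_he\|\le C(h^{m+1}+\rho_4).
\]
Inserting these bounds into \eqref{eq:ephi} proves \eqref{E3} and \eqref{E4}.

Finally, $y=\varepsilon_0+S_hG_0$ and $y_h=S_h(G_0-\xi-\zeta)$. Therefore
\[
F(\lambda)-F_h(\lambda)=(e,y+y_h)=(e,\varepsilon_0)+(S_he,\ 2G_0-\xi-\zeta).
\]
As $e$, $G_0$, $\xi$ and $\zeta$ are bounded in $\bL^2$, this proves \eqref{eq:FF}.
\end{proof}

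\begin{lemma}[Dependence on the multiplier]\label{lem:lip}
The solution of \eqref{eq:opth} is Lipschitz continuous in $\lambda\in[0,R]^N$, uniformly in the meshes. Here velocities are measured in $\bH$, and pressures and controls in $L^2$.
\end{lemma}

\begin{proof}
We have $\|y_h(\mu)\|\le\|g_h\|\le C$ and
\[
A_h(\lambda)\big(y_h(\lambda)-y_h(\mu)\big)=\sum_i(\mu_i-\lambda_i)K_{i,h}y_h(\mu).
\]
Hence $\|y_h(\lambda)-y_h(\mu)\|\le C|\lambda-\mu|$. Using \eqref{eq:stab}, we pass this bound through the adjoint, control and state equations of \eqref{eq:opth}, in that order.
\end{proof}

The last lemma is a perturbation result of Robinson's type \cite{Robinson}, adapted to the sets $\Lambda(\Phi)$. Its right-hand side involves only values on $\Lambda(F)$. This is why regularity is needed only at the equilibria.

\begin{lemma}[Stability of the multiplier set]\label{lem:set}
Let $\gamma<\infty$, and let $F\in C^1(\R_+^N)$ be any function with $\emptyset\ne\Lambda(F)\subset[0,R]^N$ that has no critical point with value $\gamma^2$. Then there are $\epsilon,C>0$ with the following property. If $\Phi\in C^1(\R_+^N)$ satisfies $\Lambda(\Phi)\subset[0,R]^N$ and $\|F-\Phi\|_{C^1([0,R+1]^N)}\le\epsilon$, then $\Lambda(\Phi)\neq\emptyset$ and the Hausdorff distance satisfies
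\[
d_{\mathcal H}\big(\Lambda(F),\Lambda(\Phi)\big)\le C\delta,\qquad\delta:=\max_{\Lambda(F)}|F-\Phi| .
\]
\end{lemma}

\begin{proof}
We first show that each $\lambda^*\in\Lambda(F)$ has a relatively open neighbourhood in $\R^N_+$ on which
\begin{equation}\label{eq:eb}
\dist(\lambda,\Lambda(\Phi))\le C\res_\Phi(\lambda),
\end{equation}
uniformly in $\Phi$, provided $\epsilon$ is small. By the hypothesis on critical points, one of three cases occurs.

\emph{(a) $\lambda^*=0$ and $F(0)<\gamma^2$.} Then $0\in\Lambda(\Phi)$ and $\res_\Phi(\lambda)=|\lambda|$ near $0$.

\emph{(b) $F(\lambda^*)=\gamma^2$ and $\lambda_i^*\partial_iF(\lambda^*)\ne0$ for some $i$.} On a fixed relative ball around $\lambda^*$ we have $\lambda_i\ge\lambda_i^*/2$ and $|\partial_i\Phi|\ge c$. By taking a smaller neighbourhood and reducing $\epsilon$, we make $|\gamma^2-\Phi(\lambda)|$ as small as we like there. In particular it equals $\res_\Phi(\lambda)$. Changing $\lambda_i$ in the appropriate direction by at most $\res_\Phi(\lambda)/c$, we reach the level $\Phi=\gamma^2$ without leaving the ball.

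\emph{(c) $\lambda^*=0$, $F(0)=\gamma^2$ and $\partial_iF(0)<0$ for all $i$.} On a fixed relative ball around $0$ we have $\partial_i\Phi\le-c$ for all $i$. Shrink the neighbourhood and $\epsilon$ as in (b). If $\Phi(\lambda)\ge\gamma^2$, then $\res_\Phi(\lambda)=\Phi(\lambda)-\gamma^2$, and we increase $\lambda_1$ as in (b). If $\Phi(\lambda)<\gamma^2$, move along the segment from $\lambda$ to $0$ until either $\Phi=\gamma^2$ or $0$ is reached. The end point lies in $\Lambda(\Phi)$. The distance travelled is at most $\min\{|\lambda|,(\gamma^2-\Phi(\lambda))/c\}$.

By compactness, \eqref{eq:eb} holds with uniform constants on a relatively open set $W\supset\Lambda(F)$. Observe that $|\res_F-\res_\Phi|\le|F-\Phi|$. For $\lambda\in\Lambda(F)$, \eqref{eq:eb} therefore gives $\dist(\lambda,\Lambda(\Phi))\le C\delta$.

For the other direction, $\res_F$ has a positive lower bound on $[0,R]^N\setminus W$. So $\Lambda(\Phi)\subset W$ for small $\epsilon$. Let $\mu\in\Lambda(\Phi)$, and let $\lambda$ be a nearest point of $\Lambda(F)$. Applying \eqref{eq:eb} to $F$ itself, we get
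\[
|\mu-\lambda|\le C\res_F(\mu)\le C|(F-\Phi)(\mu)|\le C\delta+C\epsilon|\mu-\lambda| .
\]
The last term is absorbed when $C\epsilon\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\gamma=\infty$, then $\Lambda=\Lambda_h=\{0\}$. Otherwise, Proposition \ref{prop:disc} allows us to apply Lemma \ref{lem:set} with $\Phi=F_h$. In view of \eqref{eq:FF}, in both cases
\[
d_{\mathcal H}(\Lambda,\Lambda_h)\le C(h^{m+1}+\rho_4).
\]
By Theorem \ref{thm:char} and Proposition \ref{prop:disc}, every continuous or discrete equilibrium thus belongs to a pair $(\lambda,\lambda_h)\in\Lambda\times\Lambda_h$ with $|\lambda-\lambda_h|\le C(h^{m+1}+\rho_4)$. Lemma \ref{lem:frozen} compares the continuous solution at $\lambda$ with the discrete solution at $\lambda$. Lemma \ref{lem:lip} compares the latter with the discrete solution at $\lambda_h$. The triangle inequality gives \eqref{E1}--\eqref{E4}. The statements about the excluded radii follow from Proposition \ref{prop:Gamma} and $\gamma_*=0$.
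\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
We may assume $\gamma<\infty$. By \eqref{eq:der} and \eqref{eq:Dpos}, the function $\mu\mapsto F(\mu,\dots,\mu)$ has negative derivative wherever it equals $\gamma^2$. So it has no critical point at this level. Apply Lemma \ref{lem:set} in dimension one to this function and to $\mu\mapsto F_h(\mu,\dots,\mu)$. Each multiplier set is a single point, so \eqref{eq:FF} gives $|\lambda-\lambda_h|\le C(h^{m+1}+\rho_4)$. Lemmas \ref{lem:frozen} and \ref{lem:lip} finish the proof.
\end{proof}

\section{Analytical Examples}\label{sec:4}

In this section all players use the same control space $\mathbf U^h$, with mesh size $H$ and projection $P$. Both examples use the following test function.

\begin{lemma}\label{lem:bump}
Let $v\in\bL^2$ be smooth in $\Omega$, and suppose that $\omega=\partial_1^k(\partial_av_b-\partial_bv_a)\not\equiv0$ for some $a,b$. For small $H$ there is a divergence-free $w\in C_c^\infty(\Omega)^d$ with
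\[
w\perp\mathbf U^h,\qquad(v,w)=1,\qquad\|w\|_j\le CH^{-k-1-j}\quad(0\le j\le4).
\]
In particular, $\|(I-P)v\|\ge cH^{k+1}$.
\end{lemma}

\begin{proof}
On some ball, $\omega$ has a fixed sign and $|\omega|\ge c$. This ball contains at least $cH^{-d}$ elements. Inside each of them place a translate of $\eta(\cdot/H)$, where $\eta\ge0$ is a fixed nonzero smooth function with sufficiently small support. The sum $\psi$ of these functions satisfies $\int\psi\ge c$ and $\|\psi\|_n\le C_nH^{-n}$.

Put $w_b=\partial_1^k\partial_a\psi$ and $w_a=-\partial_1^k\partial_b\psi$, and let any remaining component vanish. Then $\nabla\cdot w=0$. Integrating by parts $k+1$ times in each element gives $w\perp\mathbf U^h$ and $|(v,w)|=|(\omega,\psi)|\ge c$. Now normalize $w$. The last claim follows from $1=((I-P)v,w)$.
\end{proof}

\begin{example}[The exponents of $H$ are sharp]
Let $B_i=I$ and $\gamma=\infty$. Take a divergence-free $v\in C_c^\infty(\Omega)^d$ with $v\ne0$, and set
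\[
f=-v,\qquad y_{i,d}=-\nu\alpha_i\Delta v/N .
\]
The equilibrium is $u_i=v/N$, $y=0$, $\varphi_i=-\alpha_iv/N$, with zero pressures. It is smooth. Let $E_1,\dots,E_4$ denote $\|y-y_h\|_1$, $\|y-y_h\|$, $\|\varphi_1-\varphi_{1,h}\|_1$ and $\|\varphi_1-\varphi_{1,h}\|$. We claim that, for small $H$,
\begin{equation}\label{eq:lower}
E_j\ge cH^{k+1+\min(j,k+1)}-Ch,\qquad j=1,2,3,4 .
\end{equation}
Letting $h\to0$ shows that no exponent in the table of the introduction can be increased.

To prove the claim, put $v_h=\sum_iu_{i,h}$ and $\theta=v-v_h$. The discrete solutions are bounded. So \eqref{eq:H2} and \eqref{eq:fe} give, in $\bH$,
\[
y-y_h=S\theta+O(h),\qquad\varphi_i-\varphi_{i,h}=S^2\theta+O(h).
\]
Hence $E_j\ge n_j-Ch$, where $n_1,\dots,n_4$ denote $\|S\theta\|_1$, $\|S\theta\|$, $\|S^2\theta\|_1$ and $\|S^2\theta\|$. Every divergence-free $w\in C_c^\infty(\Omega)^d$ satisfies $w=S(-\nu\Delta w)=S^2(\nu^2\Delta^2w)$. The symmetry of $S$, with one integration by parts for odd $j$, then gives
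\begin{equation}\label{eq:dual}
|(\theta,w)|\le Cn_j\|w\|_j .
\end{equation}
The curl of $v$ is nonzero and compactly supported, so Lemma \ref{lem:bump} applies. Its test function has $(\theta,w)=1$. Thus $n_j\ge cH^{k+1+j}$.

Next, $Pv-v_h=-\sum_i\alpha_i^{-1}P(\varphi_i-\varphi_{i,h})$ has norm at most $C(n_4+h)$. Using \eqref{eq:dual} with $w=v$, we find
\[
cH^{2k+2}\le\|(I-P)v\|^2=(\theta,v)-(Pv-v_h,v)\le C(n_4+h)\le C(n_j+h).
\]
The two lower bounds for $n_j$ prove \eqref{eq:lower}.
\end{example}

\begin{example}[An equilibrium lost at an exceptional radius]
Let $N=2$, $\alpha_1=\alpha_2=\gamma=1$, $k=0$ and $m=1$. Let $e_1,e_2$ be orthonormal eigenfunctions of $S$ with positive eigenvalues, and identify their span $E$ with $\R^2$. Put
\[
M_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad M_2=\begin{pmatrix}4&3\\3&3\end{pmatrix}.
\]
Both matrices are positive definite. Let $B_i=(S|_E)^{-1}M_i^{1/2}$ on $E$ and $B_i=I$ on $E^\perp$. Then $B_i$ and $B_i^*$ are isomorphisms of both $\bL^2$ and $\bH^1$, and $K_i|_E=M_i$. Set
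\[
z=\tfrac17(2e_1-e_2),\qquad y_{1,d}=2e_1+z,\qquad y_{2,d}=e_1+z,
\]
and choose $f\in E$ so that $g=7(e_1+e_2)$. All hypotheses of Theorem \ref{thm:main} other than $\gamma\notin\Gamma$ hold, with $s=1$.

At $\lambda^*=(1,0)$ we have $A|_E=\left(\begin{smallmatrix}7&7\\7&14\end{smallmatrix}\right)$, $y(\lambda^*)=e_1$ and $A^{-1}e_1=z$. Solving \eqref{eq:A} on the two edges of $\R^2_+$ gives, for $\tau\ge-1$ and $\sigma\ge0$,
\[
F(1+\tau,0)=1-\frac{\tau^2(49+42\tau+\tau^2)}{(49+21\tau+\tau^2)^2},\qquad F(0,\sigma)=\frac{49\,(16+(1+\sigma)^2)}{(29+24\sigma+3\sigma^2)^2}<1 .
\]
By \eqref{eq:der} and \eqref{eq:Dpos}, $F$ decreases strictly along rays in $t$. So $F<1$ on $\R^2_+\setminus\{\lambda^*\}$. The game therefore has exactly two equilibria, with states $y(0)=\frac7{29}(4e_1+e_2)$ and $y(\lambda^*)=e_1$.

We claim that $\Lambda_h=\{0\}$ whenever $H$ and $h/H$ are small enough. Since $y_{i,d}-(1+\lambda_i^*)e_1=z$, formula \eqref{eq:KK} gives
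\[
A_h(\lambda^*)\big(y_h(\lambda^*)-e_1\big)=(S_h-S)f+\sum_i(K_{i,h}-K_i)z=-\sum_iS_i(I-P)S_i^*z+O(h^2).
\]
The right-hand side is $O(H^2)$, and $A_h(\lambda^*)^{-1}e_1=z+O(H^2)$. Therefore
\[
F_h(\lambda^*)-F(\lambda^*)=-2\sum_i\|(I-P)S_i^*z\|^2+O(h^2+H^4).
\]
Each $S_i^*z=M_i^{1/2}z$ is a nonzero divergence-free element of $\bH$ that is smooth in $\Omega$, so its curl is nonzero. By Lemma \ref{lem:bump}, $F_h(\lambda^*)-F(\lambda^*)\le-cH^2$.

Proposition \ref{prop:disc} gives $\|F-F_h\|_{C^1([0,R]^2)}\le CH^2$. Hence $F_h<F\le1$ on a fixed neighbourhood of $\lambda^*$. On the rest of $[0,R]^2$ we have $F\le1-c$, so $F_h<1$ there too. This proves the claim. The only discrete equilibrium state converges to $y(0)$, and the equilibrium with state $e_1$ is not approximated at all.
\end{example}

\section{Conclusion}\label{sec:5}

Under \eqref{A1}, \eqref{A2} and the regularity \eqref{eq:reg}, we have estimated the finite element error for the entire equilibrium set of a Stokes game with an $L^2$-norm state constraint. For surjective control operators the estimates hold at all but finitely many radii, and such exceptions do occur. The powers of the control mesh size are sharp when $s=\min(k+1,4)$, and they exceed those of \cite{BKR} as soon as $s\ge2$. We have not tracked how the constants depend on $\gamma$ and the $\alpha_i$. Radii $\gamma\le\gamma_*$, which can arise only for control operators that are not surjective, are not covered.

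\end{document}
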